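# Scheduling by Suspense: Sharp Approximation Guarantees for Timely Decision Making with Durable Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker pays for samples of a time series, chooses their dates, and must predict an adverse event before it occurs. Alaa and van der Schaar proposed to set each date by weighing *suspense*, the chance that the event comes first, against *surprise*, the change of belief that the sample brings. We determine how well such local rules can perform. We assume that delay is paid until the process ends, that the event time has no atoms, and that missing the deadline costs at least a missed detection plus one sample.

The answer depends on a number $\varepsilon\ge0$ that bounds how fast uncollected evidence loses value relative to the cost of waiting. Given $\varepsilon$, an explicit policy that uses only beliefs and survival curves has risk at most $3+\varepsilon$ times the Bayes risk. One random threshold improves the factor to $(2+\varepsilon)/(1-e^{-(2+\varepsilon)})$. Over all problems with a given $\varepsilon$, both factors are best possible, even for rules that know the surprise any fixed number of samples ahead. We prove that $\varepsilon=0$, which gives a factor below $2.32$, in several standard models, including drifted Brownian motion with a context-dependent deadline. We also find the exact worst-case advantage of personalized dates over a fixed calendar.

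## 1 Introduction

When should a ward patient be tested next? Alaa and van der Schaar [1] formalized this question as a sequential test with costly samples and a deadline that depends on both the hypothesis and the observed series. They noted that a policy amounts to a sequence of *rendezvous*: each sample fixes the date of the next. They sought to compute that date from two forecasts, suspense and surprise.

Such a rule would be valuable. Forecasts can be fitted by supervised learning, whereas the Bayes policy requires dynamic programming over beliefs and contexts. However, the formula in [1, Theorem 3] is derived by treating the next sample as the last one, and that approach can lose an unbounded factor (Section 3.2).

In this paper, we find local rules with the best possible worst-case guarantee. Their form is simplest when the evidence is *durable*, which means roughly that what could be learned today can still be learned tomorrow. The decision-maker samples when the expected cost of waiting reaches the price of a sample. She adds up the ratios of that price to her successive risks of error, and she stops when the sum reaches one. Her risk is at most three times the Bayes risk, regardless of the dimension of the series or the shape of the hazard.

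Theorem 1 establishes durability, or its quantitative version with parameter $\varepsilon$, in four families of models. Theorems 2 and 3 give the guarantees. Theorem 4 gives matching lower bounds for every $\varepsilon$, and shows that knowing the surprise does not improve the worst case. Theorem 5 identifies when personalized dates matter. With an exogenous deadline, the worst-case loss of the best fixed calendar is exactly a factor $2+\varepsilon$, or $1+1/\sqrt2$ when each sample reveals the whole past. With a context-dependent deadline, the loss is unbounded.

**Related Works** Sequential tests under exogenous deadlines were studied in [2]. Tests and detection problems with chosen sampling dates have been characterized through dynamic programming in [3–7], and computed numerically in [8]. Classical inspection and screening schedules appear in [9, 10], and randomized minimax inspection in [11]. We know of no earlier constant-factor guarantee for a local rule in the model of [1].

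Balancing opposing costs is a standard device in online acknowledgment [12] and stochastic inventory control [13]. The closest result to ours is due to Ma and Tzamos [14]. For a given sequence of signals with given prices, they obtain the optimal stopping ratios $2$ and $e/(e-1)$. Our stopping counter and its analysis adapt theirs. In our problem the decision-maker generates the signals through her choice of dates, and the Bayes policy sees samples that she never sees. The new ingredients are the comparison between these different streams of information, the treatment of perishable evidence, and the matching lower bounds. We also borrow a bridge rejection device from exact simulation [15] and constructions from secret sharing [16, 17].

## 2 Timely Decision Making with Costly Samples

**Time Series Model** There is a hidden label $\Theta\in\{0,1\}$, a deadline $\tau\in(0,\infty]$, and a baseline context that is observed for free at time $0$. The $n$-th sample, if taken at time $t<\tau$, returns $X(t,\xi_n)$. Here $X$ is a jointly measurable random field, and the noise variables $\xi_n$ are i.i.d. and independent of everything else. For a noiseless series we write $X(t)$. All spaces are standard Borel, and no Markov property is assumed.

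We allow two kinds of deadline. It may be an adverse event, with $\tau=\infty$ when $\Theta=0$, as in [1]. It may instead be *exogenous*, that is, independent of everything else, as in [2].

**Information** The deadline is observed for free and ends the process. A *history* $h$ consists of the baseline, the dates and results of the samples so far, and survival up to the latest date $s$ (initially $s=0$). Between samples the decision-maker learns only that the process has survived. Her next action and its date can therefore be fixed at time $s$, which is the rendezvous property of [1]. Several samples may be taken at the same date.

**Policies and Risks** A policy takes $N$ samples and declares $\hat\theta$ at time $T$, unless the deadline comes first. Its loss is

$$
\big(C_1\mathbf 1_{\{\hat\theta=0,\Theta=1\}}+C_0\mathbf 1_{\{\hat\theta=1,\Theta=0\}}\big)\mathbf 1_{\{T<\tau\}}+C_d\,(T\wedge\tau)+C_r\mathbf 1_{\{\tau\le T,\ \tau<\infty\}}+cN,
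$$

where $C_0,C_1,c>0$ and $C_d\ge0$. This is the loss of [1], except that delay is also charged when the deadline is missed. We write $R(\pi)$ for the expected loss of a policy $\pi$, and $R^*=\inf_\pi R(\pi)$. We assume throughout that:

- $C_r\ge C_1+c$.
- Either $C_d>0$, or $\tau<\infty$ almost surely given $\Theta=1$.
- Given any history, the law of $\tau$ has no finite atoms.

At a history $h$, the belief is $\mu=\mathbb P(\Theta=1\mid h)$, and the best immediate declaration has risk

$$g(h)=\min\{C_1\mu,\ C_0(1-\mu)\}.$$

> **Suspense cost $A(\delta)$.** Let $F(\delta)=\mathbb P(\tau\le s+\delta\mid h)$. The expected cost of waiting for a time $\delta$ is
> $$A(\delta)=C_d\int_0^\delta(1-F(u))\,du+C_rF(\delta).$$

By our assumptions, $A$ is continuous and nondecreasing, with $A(0)=0$ and $A(\infty)\ge g(h)$.

Let $V(h)$ be the least expected future loss at $h$. Let $h_\delta$ be the history after one more sample at time $s+\delta$, and put

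$$W(\delta)=\mathbb E\big[V(h_\delta)\mathbf 1_{\{\tau>s+\delta\}}\mid h\big],\qquad U(\delta)=A(\delta)+c\,(1-F(\delta))+W(\delta).$$

Since $C_r\ge C_1$, waiting and then declaring without a new sample is no better than declaring at once. Hence

$$V(h)=\min\Big\{g(h),\ \inf_{\delta\ge0}U(\delta)\Big\},\qquad U(\delta)\ge c+C_1F(\delta)+W(\delta).\tag{1}$$

Policies are universally measurable and may randomize. The Bellman equation and the existence of uniformly near-optimal policies are standard for Borel models with nonnegative costs [18, Chapter 9].

## 3 Structure of Near-Optimal Policies

### 3.1 The Durability of Evidence

A decision-maker who samples later than the Bayes policy may lose evidence for good. The following definition limits that loss.

> **Durable evidence.** A problem is *$\varepsilon$-durable* if, at every history and for all $\delta\le\delta'$,
> $$c+W(\delta')\le U(\delta)+\varepsilon A(\delta').\tag{2}$$
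> It is *durable* if this holds with $\varepsilon=0$.

In a durable problem, a later sample with the wait forgiven is as good as an earlier sample with the wait charged. This can be verified without computing $V$.

**Theorem 1 (Durable models).** *The following problems are durable.*

*(a) **Accumulating evidence.** For $t\le t'$, the value $X(t,\xi)$ is a function of $t$, $t'$, the baseline and $X(t',\xi)$. This includes cumulative records and repeated noisy tests of a fixed hidden state.*

*(b) **Markov prognosis.** $X$ is a noiseless Markov process on any state space, $\tau$ is its lifetime, and $\Theta=\mathbf 1_{\{\tau<\infty\}}$.*

*(c) **Screening.** A hidden onset time $\sigma$ has an arbitrary law, $\Theta=\mathbf 1_{\{\sigma<\infty\}}$, and $\tau$ is $\sigma$ plus an independent exponential time. Given $\sigma$, tests are independent of each other and of $\tau$, with law $P$ before $\sigma$ and law $P'$ from $\sigma$ on.*

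*The next problem is durable if $\kappa=0$, and is $(\kappa C_1/C_d)$-durable if $C_d>0$.*

*(d) **Context-dependent deadline.** Given $\Theta=i$, $X$ is a noiseless càdlàg Markov process with law $\mathbb P_i$ and known initial value. From any starting point $(s,x)$, the likelihood ratio on $[s,t]$ has the form*

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\Lambda(s,x,t,X(t))\exp\Big(-\int_s^tq(u,X(u))\,du\Big),\qquad 0\le q\le\kappa.$$

*If $\Theta=0$, then $\tau=\infty$. If $\Theta=1$, then $\tau$ is the first time that $X$ enters a given closed set or a clock of arbitrary rate $\lambda(u,X(u))$ rings.*

**Proof:** By (1), it suffices to show that

$$W(\delta')\le W(\delta)+C_1F(\delta)+\varepsilon A(\delta').\tag{3}$$

Put $t=s+\delta$ and $t'=s+\delta'$. Let $\pi$ be a near-optimal continuation after a sample at $t$. We build a continuation after a sample at $t'$ by *replaying* $\pi$. At time $t'$ we supply answers to all its queries dated in $[t,t']$. The initial query uses only the sample already paid for, and each further query uses at most one new sample. If $\pi$ declares by time $t'$, we make the same declaration at $t'$. Otherwise we follow $\pi$ from then on.

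Suppose that, given $\tau>t'$, our answers have the correct joint law with $\Theta$, $\tau$ and all later samples. On that event the replay has the same expected error cost as $\pi$, and no larger sampling or waiting costs. Thus $W(\delta')\le W(\delta)$. We construct such answers in the first three cases.

(a) Compute each answer from a sample at $t'$, using a fresh sample for each further query.

(b) Draw the path on $[s,t']$ from its conditional law given $h$, $X(t')$ and survival. By the Markov property, the past and the future are conditionally independent, so the joint law is correct.

(c) Privately draw $\tilde\sigma$ from the law of $\sigma$ given $h$ and $\sigma\le t'<\tau$. If that event is null, put $\tilde\sigma=\infty$. Answer queries dated before $\tilde\sigma$ by private draws from $P$, and all other queries by real tests at $t'$. If $\sigma>t'$, every answer has law $P$, as it should. If $\sigma\le t'<\tau$, the answers behave as though the onset were $\tilde\sigma$, which has the correct law. On this event, $\tau-t'$ and the later tests are independent of the onset time. The joint law is again correct.

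(d) Here the replay must be modified. Draw $\tilde X$ on $[s,t']$ from the $\mathbb P_0$-bridge between the two observed values, and set $\tilde X=X$ after $t'$. Along $\tilde X$ on $[s,t']$, run a private clock of rate $q$ and a private copy $\tilde\tau$ of the deadline mechanism. Declare $0$ if the $q$-clock rings. Also declare $0$ if $\tilde\tau\le t'$ occurs before $\pi$, run on $\tilde X$, has declared. Otherwise replay $\pi$ on $\tilde X$.

Given $\Theta=0$, the path $\tilde X$ has law $\mathbb P_0$, and declaring $0$ is free. Our expected cost is therefore at most that of $\pi$.

Given $\Theta=1$ and the real path and deadline, the $q$-clock rings with probability at most $\kappa\delta'$. Its ringing contributes at most $C_1\kappa\delta'(1-F(\delta'))$ to the overall expected cost.

On the event that it does not ring, the subprobability law of the simulated bridge is $e^{-\int q}$ times the $\mathbb P_0$-bridge. The $\mathbb P_1$-bridge is this same measure divided by its mass, which is at most one. So, given $\Theta=1$, the remaining expected cost can only increase if we use the $\mathbb P_1$-bridge and drop the requirement of real survival on $[s,t']$.

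After this change, $\tilde X$ has law $\mathbb P_1$. The private deadline on $[s,t']$, followed by the real mechanism restarted at $t'$, has the correct joint law with $\tilde X$. If $\tilde\tau\le t$, we pay $C_1$. If $t<\tilde\tau\le t'$ interrupts $\pi$, we pay $C_1$ while $\pi$ pays at least $C_r$. In every other case we pay no more than $\pi$. Summing these contributions gives

$$W(\delta')\le W(\delta)+C_1F(\delta)+C_1\kappa\delta'(1-F(\delta')).$$

Since $A(\delta')\ge C_d\delta'(1-F(\delta'))$, this proves (3). $\square$

Case (d), with $\kappa=0$, covers Brownian motion in any dimension whose constant drift depends on $\Theta$. It also covers scalar diffusions $dX=b_\Theta(X)\,dt+dB$ whose drifts are bounded and have bounded continuous derivatives. By Girsanov's theorem and Itô's formula, one can take $\kappa$ to be the supremum minus the infimum of

$$\tfrac12\big(b_1'-b_0'+b_1^2-b_0^2\big).$$

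In both examples, $\varepsilon$ does not depend on the hazard $\lambda$.

### 3.2 The Balanced Policy

Fix $\varepsilon\ge0$, and put

$$\alpha=\frac{c}{1+\varepsilon},\qquad \beta=2+\varepsilon,\qquad\text{so that}\quad\alpha+c=\beta\alpha.$$

> **Balanced rendezvous.** At a history with $g(h)>\alpha$, the next sample is taken after the smallest delay $\delta$ for which $A(\delta)=\alpha$.

This delay exists because $A(\infty)\ge g(h)$. At that date, the suspense cost $A$ and the allowance $\varepsilon A$ for lost evidence add up to the price of a sample.

**Theorem 2 (Balanced dates).** *In an $\varepsilon$-durable problem, the policy that uses balanced rendezvous and declares as soon as $V=g$ has risk at most $(2+\varepsilon)R^*$.*

**Proof:** Suppose that $V(h)<g(h)$. By (1), $g(h)>c\ge\alpha$, so the balanced delay $\delta'$ exists. We claim that

$$W(\delta')\le V(h)-\alpha.\tag{4}$$

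For $\delta\le\delta'$, inequality (2) gives

$$U(\delta)\ge W(\delta')+c-\varepsilon\alpha=W(\delta')+\alpha.$$

For $\delta>\delta'$, a policy with first delay $\delta$ incurs expected cost $A(\delta')=\alpha$ by time $s+\delta'$. Its remainder is a feasible continuation after a sample at that time, namely one that ignores the sample. Thus $U(\delta)\ge\alpha+W(\delta')$ again. Taking the infimum over $\delta$ proves (4).

Now follow the balanced dates until the deadline occurs or $g\le\alpha$. Let $g_n$ and $V_n$ be the values of $g$ and $V$ after the $n$-th sample, where $n=0$ denotes the baseline. Set both to zero if that sample is never taken. Let $\mathcal G_n$ be the information at stage $n$. The sequence $(g_n)$ is a bounded supermartingale, because the declaration preferred at stage $n$ remains available at stage $n+1$.

Let $\nu=\min\{n:V_n=g_n\}$. By (4), the process $V_{n\wedge\nu}+\alpha(n\wedge\nu)$ is a nonnegative supermartingale. Hence $\nu$ is finite almost surely, and

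$$\mathbb E[\alpha\nu+g_\nu]\le R^*.\tag{5}$$

Each stage costs at most $\alpha+c=\beta\alpha$ in conditional expectation. Therefore a policy that stops at a stopping index $I\le\min\{n:g_n\le\alpha\}$ has

$$R\le\mathbb E[\beta\alpha I+g_I].\tag{6}$$

Take $I=\nu$ and apply (5). $\square$

The dates in Theorem 2 are explicit, but the stopping rule still involves $V$. We now remove this dependence, using the counter of [14].

> **The balanced policy.** Choose $Z\in(0,1]$ at the start. Use balanced rendezvous, and make the best immediate declaration at the first stage $n$ for which
> $$\frac{\alpha}{g_0}+\dots+\frac{\alpha}{g_n}\ge Z,$$
> where $\alpha/0=\infty$.

**Theorem 3 (The balanced policy).** *In an $\varepsilon$-durable problem:*

1. *With $Z=1$, the balanced policy has risk at most $(3+\varepsilon)R^*$.*
2. *If $Z$ is drawn independently with density $\beta e^{\beta z}/(e^\beta-1)$ on $(0,1]$, its risk is at most*
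$$\frac{2+\varepsilon}{1-e^{-(2+\varepsilon)}}\,R^*.$$

**Proof:** We keep the notation of the previous proof. Define

$$Q_0=0,\qquad Q_{n+1}=\min\{1,\ Q_n+\alpha/g_n\},\qquad \eta_n=(Q_{n+1}-Q_n)\,g_n,\qquad \zeta=\sum_n\eta_n.$$

The variable $Q_{n+1}$ is $\mathcal G_n$-measurable. We have $\eta_n\le\alpha$, with equality whenever $Q_{n+1}<1$. The policy stops at $I=\min\{n:Q_{n+1}\ge Z\}$, which is bounded because $g_n\le C_1$.

Since $(g_n)$ is a supermartingale, the two processes

$$M_n=(1-Q_n)\,g_n+\sum_{i<n}\eta_i,\qquad M_n'=Q_n\,g_n-\sum_{i<n}\eta_i$$

are bounded supermartingales. Indeed, their increments are $(1-Q_{n+1})(g_{n+1}-g_n)$ and $Q_{n+1}(g_{n+1}-g_n)$. Optional stopping for $M$, together with (5), gives

$$\mathbb E\zeta\le\mathbb EM_\nu\le\mathbb E[g_\nu+\alpha\nu]\le R^*.\tag{7}$$

If $Z=1$, then $Q_{I+1}=1$ and $M'_I=g_I-\zeta$. Since $M_0'=0$, we get $\mathbb Eg_I\le\mathbb E\zeta$. Also $\alpha I\le\zeta$. By (6) and (7), the risk is at most $(\beta+1)R^*$.

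For the random threshold, let

$$G(z)=\mathbb P(Z>z)=\frac{e^\beta-e^{\beta z}}{e^\beta-1}.$$

Then $\beta G-G'$ is the constant $\beta/(1-e^{-\beta})$. Averaging $\beta\alpha I+g_I$ over $Z$ gives

$$\sum_n\Big[\beta\eta_nG(Q_{n+1})+g_n\big(G(Q_n)-G(Q_{n+1})\big)\Big]\le\sum_ng_n\int_{Q_n}^{Q_{n+1}}(\beta G-G')\,dz=\frac{\beta\,\zeta}{1-e^{-\beta}}.$$

Apply (6) and (7) once more. $\square$

By contrast, planning as though the next sample were the last has no constant guarantee. Let $\tau=\infty$ and $C_d=c=1$, and let $\Theta$ become permanently visible after an independent exponential time of mean one. This problem is durable. If the initial error risk is $\Gamma$, one-step planning minimizes $\delta+1+\Gamma e^{-\delta}$, and so waits for a time $\log\Gamma$. Sampling at the integers costs at most $2/(1-e^{-1})$, however large $\Gamma$ is.

The balanced policy also tolerates inexact forecasts.

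**Corollary 1 (Approximate forecasts).** *Let the problem be durable and $\gamma\ge1$. Suppose that the chosen delays satisfy $c/\gamma\le A(\delta)\le\gamma c$. Suppose also that the counter uses estimates $\hat g_n\in[g_n/\gamma,\gamma g_n]$ computed from the history, and that the final declaration is the best immediate one. Then the bounds of Theorem 3 increase by a factor of at most $\gamma^4$.*

**Proof:** End the sequence of stages when $\hat g_n\le c$. The proof of (4) gives a decrease of at least $c/\gamma$ whenever $V_n<g_n$. This also holds at the last stage, since $V_n<g_n$ implies $V_n\ge c$. Hence $\mathbb E[c\nu/\gamma+g_\nu]\le R^*$.

Define $Q_n$ using $\hat g_n$, and keep $\eta_n=(Q_{n+1}-Q_n)g_n$. Then $\eta_n\le\gamma c$, so $\mathbb E\zeta\le\gamma^2R^*$. A stage that is carried out has $\eta_n\ge c/\gamma$, and costs at most $2\gamma c\le2\gamma^2\eta_n$. The rest of the proof is unchanged. $\square$

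### 3.3 The Limits of Local Rules

The balanced policy makes no use of surprise. We now show that using it cannot improve the worst-case factors.

> **Local rules.** The *$k$-outlook* at a history specifies, for every choice of $k$ further dates, the conditional joint law of $\Theta$, $\tau$ and the beliefs that those samples would produce. A *$k$-local rule* acts on the basis of the costs, $\varepsilon$, its past dates and $k$-outlooks, and possibly a random seed.

The balanced policy is $0$-local. Every rule based on the belief, suspense and surprise of [1] is $1$-local.

**Theorem 4 (Optimality of the factors).** *Fix $\varepsilon\ge0$ and an integer $k\ge0$. Over $\varepsilon$-durable problems, the supremum of $R/R^*$ is at least $3+\varepsilon$ for every deterministic $k$-local rule. It is at least $(2+\varepsilon)/(1-e^{-(2+\varepsilon)})$ for every randomized $k$-local rule.*

**Proof:** Fix $r\in[0,\varepsilon)$, or $r=0$ if $\varepsilon=0$, and put $b=2+r$. Let $\tau=\infty$, let $\Theta$ be a fair bit, and set $C_d=1$ and $C_0=C_1=2\Gamma$. We will let $c\to0$.

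*Step 1: A family of problems.* The problem $\mathcal P(y,m)$ has an opening time $y\ge0$ and an integer $m\ge1$. Its *level* $J(t)$ equals $m$ up to time $y$, and then grows as an independent Poisson process of rate $(r+\varepsilon)/(2c)$.

A sample before $y$ is blank. A sample at $t\ge y$ returns a label $(J(t),i)$ and the *share* attached to that label. Here $i$ is uniform on $\{1,\dots,LJ(t)\}$, and $L$ is a large integer.

Call a finite set of labels *qualified* if, for some $j\ge1$, it contains at least $j$ labels of level at most $j$. For each qualified set, independently split $\Theta$ into uniformly random bits with sum $\Theta$ modulo $2$, one bit for each member. A label's share is the list of all its bits. (The access structure is from [16] and the splitting from [17].) A qualified set reveals $\Theta$. An unqualified set omits a member of every qualified set, so its shares are independent of $\Theta$.

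Thus $\Theta$ is revealed exactly when the number of distinct labels collected reaches the current level. Let $D$ be the level minus this number, with $D=0$ after revelation. A sample lowers $D$ by at most one. From time $y$ on, while $D>0$, each sample has a new label with probability at least $1-1/L$. By considering repeated samples at a single date, we obtain, at a history with latest date $s$,

$$v\le V\le v+\frac{\Gamma}{L-1},\qquad v=\min\{\Gamma,\ (y-s)^++cD\}.\tag{8}$$

*Step 2: These problems are $\varepsilon$-durable.* Compare samples at dates $t=s+\delta\le t'=s+\delta'$, using the same noise. If $t'\le y$, then $W(\delta')\le W(\delta)$, since blank samples can be skipped.

Suppose that $t\ge y$, and let $\Delta=J(t')-J(t)$. If $\Delta=0$, the two results coincide, and so do their values of $V$, by time homogeneity. If $\Delta\ge1$, the later label is new, so it leaves $D$ larger by at most $\Delta$. By (8),

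$$W(\delta')-W(\delta)\le\frac{r+\varepsilon}{2c}\Big(c+\frac{\Gamma}{L-1}\Big)(\delta'-\delta).$$

Choose $L$ so large that the right side is at most $\varepsilon(\delta'-\delta)$ and $\Gamma/(L-1)\le c$. Splitting at $y$ if necessary, we get $W(\delta')\le W(\delta)+\varepsilon\delta'$ for all $\delta\le\delta'$. Since $A(\delta')=\delta'$, this implies (2).

*Step 3: Slow and dear problems.* For $Y\ge0$, the *slow* problem has $(y,x)=(Y,0)$, and the *dear* problem has $(y,x)=(0,Y)$. In both, take

$$m=\big\lceil(x+\sqrt c)/c\big\rceil+k+1.$$

By (8), uniformly in $Y$,

$$R^*\le\min\{\Gamma,Y\}+o(1).\tag{9}$$

Let $\mathcal E$ be the event that $c\,(J(t)-m)\ge r(t-y)-\sqrt c$ for all $t\ge y$. Its probability does not depend on $y$ or $m$, and tends to one. This is trivial if $\varepsilon=0$. Otherwise it holds because $\inf_u(\Pi(u)-\vartheta u)$ is almost surely finite for a unit Poisson process $\Pi$ and $\vartheta=2r/(r+\varepsilon)<1$.

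On $\mathcal E$, we have $D\ge k+1$ as long as every sample date $t\ge y$ so far satisfies

$$\text{fees paid at dates in }[y,t]\ \le\ x+r(t-y).\tag{10}$$

During this period the $k$-outlook is *null*: all the beliefs it describes equal $1/2$.

*Step 4: The cost of covering both problems.* Fix the rule's seed. As long as its outlooks are null, it follows one fixed plan. Take an initial piece of this plan, with elapsed time $a$ and fees $f$. For $0\le t\le a$, define

$$\phi(t)=(\text{fees in this piece at dates}\le t)-rt,\qquad \phi(0-)=0,$$

and put

$$p=\max\phi,\qquad \Sigma=\{y\in[0,a]:\phi(t)>\phi(y-)\text{ for some }t\in[y,a]\}.$$

Condition (10) holds throughout the piece in the dear problem if $Y\ge p$. It holds in the slow problem if $Y\notin\Sigma$.

The function $y\mapsto\max_{[y,a]}\phi$ is continuous and piecewise linear, with slopes $0$ and $-r$. It goes from $p$ to $f-ra$, and it has slope $0$ at all but finitely many points of $\Sigma$. Writing $|\Sigma|$ for Lebesgue measure, we get $p-(f-ra)\le r(a-|\Sigma|)$. Together with $a\ge|\Sigma|$, this gives

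$$a+f\ge(1+r)|\Sigma|+p.\tag{11}$$

*Step 5: Deterministic rules.* Take $\Gamma=1$. If the plan never declares, then dear problems with large $Y$ make the ratio unbounded.

Otherwise apply Step 4 to the whole plan, and let $u=\min\{|\Sigma|,p\}$. There is a slow or dear problem with $Y\le u+c$ in which (10) holds throughout. On $\mathcal E$, the rule carries out its whole plan and declares in ignorance. By (11), its risk is at least $\mathbb P(\mathcal E)(bu+1)$. By (9), $R^*\le\min\{1,u\}+o(1)$. Since $bu+1$ is at least both $1$ and $(b+1)\min\{1,u\}$, the ratio is at least $b+1-o(1)$.

*Step 6: Randomized rules.* Draw $Y$ from the exponential law of rate $b$. Choose the slow problem with probability $(1+r)/b$, and the dear problem otherwise. The density of $Y$ is decreasing, so $\mathbb P(Y\notin\Sigma)\ge e^{-b|\Sigma|}$. By convexity and (11), condition (10) holds throughout a piece with probability at least

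$$\frac{1+r}{b}\,e^{-b|\Sigma|}+\frac1b\,e^{-bp}\ \ge\ e^{-(a+f)}.\tag{12}$$

Take $\Gamma=1$, and let $z_0\le\infty$ be the plan's total spending on time and fees. For $z<z_0$, apply (12) to the longest piece that spends at most $z$. The rule then spends more than $z$ with probability at least $\mathbb P(\mathcal E)e^{-z}$. It declares in ignorance with probability at least $\mathbb P(\mathcal E)e^{-z_0}$. For every seed, its average risk is therefore at least

$$\mathbb P(\mathcal E)\Big(\int_0^{z_0}e^{-z}\,dz+e^{-z_0}\Big)=\mathbb P(\mathcal E).$$

By (9), the average of $R^*$ is at most $(1-e^{-b})/b+o(1)$. So the worst ratio is at least $b/(1-e^{-b})-o(1)$. In both steps, let $c\to0$ and then $r\to\varepsilon$. $\square$

These hard problems are not Markov given $\Theta$, so narrower classes may admit better constants. The Markov property alone, however, gives no uniform guarantee for $1$-local rules.

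To see this, divide $[0,1)$ into $M$ equal windows. In problem $j$, the series is blank outside window $j$. It shows a fair bit in the first half of that window, and the same bit plus $\Theta$ modulo $2$ in the second half. This series is Markov given $\Theta$. Take $\Theta$ fair, $\tau=\infty$, $C_0=C_1=2$ and $C_d=c$. Then $R^*\le3c$. The $1$-outlook is null until a sample falls in window $j$, and the first $\lceil1/c\rceil$ samples of a plan meet at most that many windows. Averaged over $j$, every $1$-local rule therefore has risk at least $1-\lceil1/c\rceil/M$.

### 3.4 The Value of Personalized Dates

A *calendar policy* uses one deterministic sequence of dates for all baselines and all observations. Its stopping rule and declaration may use all available information. Let $R^{\rm cal}$ be the infimum of the risk over calendar policies designed with full knowledge of the model. A *complete record* is a noiseless series satisfying Theorem 1(a).

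**Theorem 5 (Calendars and rendezvous).** *The supremum of $R^{\rm cal}/R^*$ is:*

1. *$1+1/\sqrt2$ over complete records with an exogenous deadline;*
2. *$2+\varepsilon$ over $\varepsilon$-durable problems with an exogenous deadline;*
3. *infinite over complete records whose deadline may depend on $\Theta$ and on the baseline context.*

**Proof:** *Part 1, upper bound.* Let $S(t)=\mathbb P(\tau>t)$ and $K(t)=C_dt-C_r\log S(t)$. The clock $K$ increases continuously to infinity, possibly at a finite time. The expected cost of waiting until $t$ is $\int_0^tS\,dK$.

Put $w=\sqrt2\,c$ and draw $u$ uniformly from $(0,1)$. Sample when $K$ first reaches each of the levels $w(u+j)$, $j\ge0$.

Fix any policy $\pi$. If it declares without sampling, make that declaration at once. Otherwise let $\sigma$ be the time at which it would declare if the deadline never came. At the first calendar date from $\sigma$ on, the complete record lets us reconstruct and copy its declaration.

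Condition on everything except $u$ and $\tau$. Let $\ell$ be the error cost of the declaration, and let $B=\int_0^\sigma S\,dK$. The expected cost of $\pi$ is at least $B+S(\sigma)(c+\ell)$. Our samples before $\sigma$ cost $cB/w$ on average. If $S(\sigma)>0$, the overshoot of the clock beyond $K(\sigma)$ is uniform on $(0,w)$. Our expected cost is therefore at most

$$\Big(1+\frac cw\Big)B+S(\sigma)\Big(\frac w2+c+\ell\Big).$$

Since $c/w=w/(2c)=1/\sqrt2$, the ratio is at most $1+1/\sqrt2$. Some fixed $u$ does at least as well as the average.

*Part 1, lower bound.* Take $\tau=\infty$, $C_d=c=1$, $C_0=C_1=2\Gamma$ and $w=\sqrt2$. The baseline announces a time $\sigma$ from which samples show the independent fair bit $\Theta$. Earlier samples are blank.

Let $\sigma$ be a sum of independent uniform variables on $[0,w]$, whose number is $n\ge0$ with probability $w^n/(1+w)^{n+1}$. Then $\mathbb E\sigma=w^2/2=1$, so $R^*\le2$. Put

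$$H(t)=\mathbb P(\sigma>t),\qquad \Phi(t)=\int_{t-w}^\infty H(v)\,dv.$$

Conditioning on the first summand gives $(1+w)H(t)=\int_{t-w}^tH$ for $t\ge0$. For fixed $t\ge0$, the function $t'\mapsto(t'-t+1)H(t)+\Phi(t')$ is convex and is minimized at $t'=t+w$. Hence

$$(t'-t+1)H(t)+\Phi(t')\ge\Phi(t).$$

Also $t+1+\Phi(t)\ge1+\Phi(0)=2+\sqrt2$ for $t\ge0$.

Given a calendar $t_1\le t_2\le\cdots$, let $n$ be the last index with $t_n+n\le\Gamma$. If there is none, the risk is at least $\Gamma$. Otherwise, since the decision-maker must either reach a date at or after $\sigma$ or incur error risk $\Gamma$, the risk is at least

$$t_1+1+\sum_{i=1}^{n-1}(t_{i+1}-t_i+1)H(t_i)\ \ge\ 2+\sqrt2-\Phi(t_n).$$

It is also at least $\Gamma H(t_n)$. Since $H$ is everywhere positive, bounded risk forces $t_n\to\infty$ as $\Gamma\to\infty$. Thus $\liminf R^{\rm cal}\ge2+\sqrt2$.

*Part 2.* With an exogenous deadline, $A$ depends on the history only through its latest date. The balanced dates then form a calendar, and Theorem 2 gives the upper bound.

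For the lower bound, use the random problem from Step 6 of the preceding proof, with $k=0$, and let the baseline reveal which problem was drawn. This mixture is $\varepsilon$-durable, and (9) gives $R^*\le1/b+o(1)$. By (12), the spending needed to learn $\Theta$ on any calendar exceeds $z$ with probability at least $\mathbb P(\mathcal E)e^{-z}$. Declaring earlier incurs error risk $\Gamma$, so

$$R^{\rm cal}\ge\mathbb P(\mathcal E)(1-e^{-\Gamma}).$$

Let $c\to0$, then $\Gamma\to\infty$ and $r\to\varepsilon$.

*Part 3.* Let the baseline $j$ be uniform on $\{1,\dots,M\}$, and let the independent fair bit $\Theta$ be visible from time $j$ on. If $\Theta=1$, let $\tau$ be uniform on $(j,j+1)$; otherwise let $\tau=\infty$. Take $C_d=0$, $C_0=C_1=2$ and $C_r=2+c$. Sampling at time $j$ gives $R^*\le c$.

Consider a calendar. If it has no date in $[j,j+1)$, its risk given $j$ is at least one. If its first date in that window is its $i$-th date overall, its risk given $j$ is at least $\min\{1,(i-1)c\}$. Different windows have different indices $i$, so $R^{\rm cal}\ge1-\lceil1/c\rceil/M$. Let $M\to\infty$ and then $c\to0$. $\square$

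For durable evidence, an unbounded gain from personalized dates therefore requires a deadline that is not exogenous. Even then, Theorem 2 shows that dates personalized through the survival curve alone come within a factor of two of the Bayes risk.

## 4 Conclusions

We determined the best worst-case performance of local rules for timely decisions with $\varepsilon$-durable evidence, under the assumptions of Section 2. The optimal factors are $3+\varepsilon$ for deterministic rules and $(2+\varepsilon)/(1-e^{-(2+\varepsilon)})$ for randomized rules. Both are attained by a policy that needs only beliefs and survival curves. We also found the exact worst-case cost of replacing personalized dates by a common calendar. It remains open whether knowledge of the surprise improves the factors within a narrower family, such as the Markov models of Theorem 1.
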